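# On the Median Unbiasedness of Multivariate Location Estimators Relative to Angular and Halfspace Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a location estimator in $\mathbf R^d$, $d\ge2$, can have a sampling distribution which is halfspace symmetric about the population center whenever the population has an angularly symmetric density. It is shown that every such estimator, randomized or not, is distributed like a single observation under every population with a density. More precisely, exact median unbiasedness over the angularly symmetric densities, in a set of pairwise nonparallel directions, is compatible with consistency at the normal model if and only if the directions are linearly independent.

We then determine how much can be retained approximately. Consider estimators whose population halfspace depth is at least $1/2-\delta$ with probability tending to one, uniformly over the angularly symmetric densities. The largest probability that they can asymptotically guarantee to every closed halfspace containing the center is of exact order $\delta^{\lfloor d/2\rfloor}$, with constants depending only on $d$. This order is attained by a randomized affine equivariant estimator, even over all halfspace symmetric populations.

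*AMS Subject Classification:* Primary 62H12, Secondary 62G05, 52B05.

*Key words and phrases:* angular symmetry; halfspace symmetry; median bias; multidimensional median; upper bound theorem.

## 1 Introduction

Zuo and Serfling (2000) introduced halfspace symmetry, which extends central symmetry and the angular symmetry of Liu (1990). They asked that a location measure be "center-locating", and showed that the spatial, halfspace, and projection medians return the center of a halfspace symmetric distribution when it is unique. Their criterion concerns the population functional. It has a natural finite sample counterpart:

> If the population is symmetric about $\theta$, can the sampling distribution of a good estimator be made symmetric about $\theta$ as well?

For central symmetry the answer is yes, since any odd and translation equivariant estimator will do. For halfspace symmetry on the line the answer is again yes, by the median unbiasedness of the sample median. We show that for $d\ge2$ and the two broader notions the answer is no, in two senses.

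- *Exact symmetry.* Suppose that $T=(T_1,T_2)$ is such that $T_1$, $T_2$, and $T_1+T_2$ are median unbiased for $\theta_1$, $\theta_2$, and $\theta_1+\theta_2$ under every angularly symmetric density in the plane. Then, under every density and whatever the sample size, $T$ is distributed like one observation. Theorem 3.1 gives the corresponding statement for every minimal linearly dependent set of at least three directions in $\mathbf R^d$.
- *Approximate symmetry.* Suppose that an estimator has depth at least $1/2-\delta$ with probability at least $1-\beta$ under every angularly symmetric density. Then, under some such density, it gives probability at most $\beta+O(\delta^{\lfloor d/2\rfloor})$ to some closed halfspace containing the center (Theorem 4.1). For sample sizes $n\ge C\delta^{-4}$, a randomized estimator guarantees probability of order $\delta^{\lfloor d/2\rfloor}$ to all such halfspaces, with $\beta$ exponentially small in $n\delta^4$ (Theorem 4.2).

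The closest earlier work is on median bias. Kuchibhotla, Balakrishnan, and Wasserman (2024) build confidence regions from estimators with controlled median bias. Jain and Kuchibhotla (2023) compare multivariate versions of this bias, among them the "Tukey median bias", which vanishes exactly when the sampling distribution is halfspace symmetric about the target. Kuchibhotla, Balakrishnan, and Wasserman (2023) show that, for a scalar parameter, uniformly valid confidence intervals exist if and only if some nontrivial estimator has uniformly vanishing median bias. In our problem every projection of $\theta$ has an exactly median unbiased estimator, and the obstruction lies in assembling these estimates into one point. It thus differs from the obstruction of Hirano and Porter (2012), which arises from nondifferentiability of the target. Francisci, Nieto-Reyes, and Agostinelli (2019) give examples in which sums of angularly symmetric vectors fail to be halfspace symmetric. We know of no earlier result on our question that covers all estimators.

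Section 2 contains definitions and a lemma on unbiased estimators of zero. Sections 3 and 4 treat the exact and the approximate problem, and Section 5 discusses the results. The proofs of three lemmas are deferred to the Appendix.

## 2 Symmetry of Populations and of Sampling Distributions

### 2.1 Definitions and First Properties

Throughout, $d\ge2$ unless stated otherwise, and $|\cdot|$ is the Euclidean norm. The *halfspace depth* of $z$ (Tukey (1975)) is
$$HD(z;P)=\inf\{P(G): G\text{ a closed halfspace},\ z\in G\}.$$
Its upper level sets at positive levels are compact and convex.

A distribution $P$ is *angularly symmetric* (A-symmetric) about $\theta$ if it gives equal mass to each Borel cone with vertex $\theta$ and to the reflection of that cone in $\theta$. It is *halfspace symmetric* (H-symmetric) about $\theta$ if $HD(\theta;P)\ge1/2$. Equivalently, for $X\sim P$ and every $u$, the number $u'\theta$ is a median of $u'X$. A-symmetry implies H-symmetry.

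Let $\mathcal D$ be the class of absolutely continuous distributions on $\mathbf R^d$, identified with their densities. Let $\mathcal A_\theta$ consist of the members of $\mathcal D$ that are A-symmetric about $\theta$, and put $\mathcal A=\bigcup_\theta\mathcal A_\theta$. Each $\mathcal A_\theta$ is convex.

An *estimator* $T$, based on an i.i.d. sample $X_1,\dots,X_n$, is given by a Markov kernel $\kappa(x,\cdot)$ from $(\mathbf R^d)^n$ to $\mathbf R^d$. Thus randomization is allowed, and neither equivariance nor continuity is assumed. We write $P^T$ for the distribution of $T$ when the population is $P$. Averaging $\kappa$ over permutations of the sample leaves $P^T$ unchanged, so we may assume that $\kappa$ is symmetric in $x_1,\dots,x_n$. In total variation distance,
$$d_{TV}(P_1^T,P_2^T)\le n\,d_{TV}(P_1,P_2).\tag{1}$$

We call $T$ *median unbiased in the direction* $u\neq0$ if, for every $\theta$ and every population in $\mathcal A_\theta$,
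$$\Pr(u'T\le u'\theta)\ge\tfrac12\quad\text{and}\quad\Pr(u'T\ge u'\theta)\ge\tfrac12 .$$

**Remarks 2.1** (i) For even $n$, let the univariate sample median be one of the two middle order statistics, chosen by a fair coin. It is then median unbiased for every $n$ (see Desu and Rodine (1969)). Hence, for any basis $u_1,\dots,u_d$, the point $T$ for which each $u_j'T$ is the sample median of $u_j'X_1,\dots,u_j'X_n$ is median unbiased in these $d$ directions.

(ii) By (1), it suffices to require median unbiasedness on a subclass of each $\mathcal A_\theta$ that is dense in total variation, such as the everywhere positive densities. □

### 2.2 Unbiased Estimators of Zero

Let $L^1_0$ denote the integrable functions on $\mathbf R^d$ with integral zero. For bounded measurable $f$ on $(\mathbf R^d)^n$, put
$$\langle f,\varphi_1\otimes\cdots\otimes\varphi_n\rangle=\int f(x)\prod_i\varphi_i(x_i)\,dx .$$
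For a hyperplane $H=\{x:u'x=t\}$, put $s_H(x)=\operatorname{sign}(u'x-t)$. We say that $\varphi\in L^1$ is *balanced by* $H$ if $\int s_H\varphi=0$.

If $\theta\in H$, every density in $\mathcal A_\theta$ is balanced by $H$. The balanced densities form a far larger class. Nevertheless, the two classes have the same bounded unbiased estimators of zero.

**Lemma 2.1** *Let $H$ be a hyperplane and let $f$ be bounded, measurable, and symmetric on $(\mathbf R^d)^n$. Suppose that $\langle f,p^{\otimes n}\rangle=0$ for all $\theta\in H$ and $p\in\mathcal A_\theta$. Then $\langle f,\varphi_1\otimes\cdots\otimes\varphi_n\rangle=0$ whenever $\varphi_1,\dots,\varphi_n$ are balanced by $H$.*

The proof is in the Appendix. Unbiased estimators of zero for families defined by finitely many linear constraints were studied by Hoeffding (1977). Here we deal with a nonconvex union of families, each defined by infinitely many constraints.

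## 3 Exact Median Unbiasedness

Call $\{u_1,\dots,u_k\}\subset\mathbf R^d$ a *circuit* if $k\ge3$, the set is linearly dependent, and all of its proper subsets are linearly independent.

**Theorem 3.1** *Let $n\ge1$, and let $T$ be median unbiased in each direction of a circuit $\{u_1,\dots,u_k\}$. Then, under every population in $\mathcal D$,*
$$(u_1'T,\dots,u_k'T)\stackrel{\mathrm d}{=}(u_1'X_1,\dots,u_k'X_1).$$

We first show that $T$ must in effect select one of the observations. The next lemma, proved in the Appendix, then shows that the selection cannot favor any part of the space. For a function $w(y;z_2,\dots,z_n)$ on $(\mathbf R^d)^n$ and $p\in\mathcal D$, write
$$w_p(y)=\int w(y;z_2,\dots,z_n)\,p(z_2)\cdots p(z_n)\,dz_2\cdots dz_n .$$

**Lemma 3.1** *Let $u_1,u_2,u_3$ be pairwise nonparallel, and let $\mathcal K$ consist of all but countably many of the hyperplanes normal to one of them. Let $w$ be bounded, measurable, and symmetric in its last $n-1$ arguments. Suppose that*
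$$\int s_H\,w_p\,p=0\quad\text{whenever }H\in\mathcal K\text{ and }p\in\mathcal D\text{ is balanced by }H.\tag{2}$$
*Then, for every $p\in\mathcal D$, the function $w_p$ is constant almost everywhere.*

PROOF OF THEOREM 3.1. (a) Fix $u$ in the circuit. Let $E_u$ be the countable set of atoms of $u'T$ under the standard normal population. If $t\notin E_u$, then $\Pr(u'T=t)=0$ under every population in $\mathcal D$, by absolute continuity.

For such $t$ and $H=\{u'x=t\}$, median unbiasedness gives $E\,s_H(T)=0$ under every population in $\mathcal A_\theta$ with $\theta\in H$. Applying Lemma 2.1 to $f(x)=\int s_H(z)\,\kappa(x,dz)$, we obtain
$$E\,s_H(T)=0\quad\text{under every }p\in\mathcal D\text{ balanced by }H.\tag{3}$$

(b) Let $t_1<t_2$ lie outside $E_u$. Take a density which vanishes on the slab $\{t_1\le u'x\le t_2\}$, is positive elsewhere, and has mass $1/2$ on each side of the slab. By (3),
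$$\Pr(u'T>t_1)=\Pr(u'T>t_2)=\tfrac12 .$$
Hence $\kappa(x,\{z:t_1<u'z<t_2\})=0$ for almost every sample $x$ with no point in the slab. Let $t_1,t_2$ range over a countable dense subset of $\mathbf R\setminus E_u$. It follows that, for almost every $x$, we have $u'T\in\{u'x_1,\dots,u'x_n\}$ with $\kappa(x,\cdot)$-probability one.

(c) Write $\sum_jc_ju_j=0$, with all $c_j\neq0$. If $u_j'T=u_j'x_{i_j}$ for every $j$, then $\sum_jc_ju_j'x_{i_j}=0$. Unless $i_1=\dots=i_k$, the coefficient of $x_{i_1}$ in this equation is a nontrivial combination of a proper subset of the circuit. It is then nonzero, and the equation holds only on a null set of samples.

Let $A$ be the matrix with rows $u_j'$. We conclude that, for almost every $x$, the vector $AT$ almost surely equals one of the distinct vectors $Ax_1,\dots,Ax_n$.

(d) Put $w(x_1;x_2,\dots,x_n)=\kappa(x,\{z:Az=Ax_1\})$. By (c) and the symmetry of $\kappa$, for bounded measurable $g$ and any population $p\in\mathcal D$,
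$$E\,g(AT)=n\int g(Ay)\,w_p(y)\,p(y)\,dy .$$
If $H$ is normal to some $u_j$, then $s_H(z)$ is a function of $Az$, so (3) yields (2). By Lemma 3.1, $w_p$ is constant almost everywhere. Taking $g=1$ shows that the constant is $1/n$. Thus $E\,g(AT)=E\,g(AX_1)$. □

The preceding result yields the following two consequences.

**Corollary 3.1** *The following statements are equivalent:*

(i) *$P^T$ is H-symmetric about $\theta$ for every $\theta$ and every $P\in\mathcal A_\theta$;*

(ii) *$P^T$ is A-symmetric about $\theta$ for every $\theta$ and every $P\in\mathcal A_\theta$;*

(iii) *$P^T=P$ for every $P\in\mathcal D$.*

PROOF. Clearly (iii) ⇒ (ii) ⇒ (i). For (i) ⇒ (iii), apply Theorem 3.1 to the circuit formed by the $d$ coordinate vectors and their sum. □

**Corollary 3.2** *Let $U$ be a set of nonzero, pairwise nonparallel vectors. There is a sequence of estimators, median unbiased in every direction of $U$ and consistent at the standard normal population, if and only if $U$ is linearly independent.*

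PROOF. If $U$ is independent, extend it to a basis and use Remarks 2.1(i). Otherwise $U$ contains a circuit, and for $u$ in that circuit $u'T\stackrel{\mathrm d}{=}u'X_1$ at every sample size. □

## 4 Approximate Median Unbiasedness

Theorem 3.1 leaves open the possibility that a good estimator has uniformly small median bias. We now exclude this too, and determine the order of what can be achieved. Below, $c$ and $C$ denote positive constants depending only on $d$, which may differ between statements.

### 4.1 Two criteria

We measure the symmetry that $T$ guarantees by
$$\alpha(T)=\inf_\theta\ \inf_{P\in\mathcal A_\theta}HD(\theta;P^T).$$
Thus $(1/2-\alpha(T))_+$ is the worst case of the Tukey median bias.

We measure accuracy on the affine invariant scale of depth. For $0<\delta<1/2$, put
$$\beta(T,\delta)=\sup_{P\in\mathcal A}\Pr\bigl(HD(T;P)<\tfrac12-\delta\bigr).$$
On the line, the corresponding event is that $T$ falls outside the interval between the quantiles of orders $1/2\pm\delta$. There the sample median has $\alpha\ge1/2$, and $\beta\to0$ for every $\delta$.

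We shall use the *upper bound theorem* of McMullen (1970), in its dual form. For $N>d$, the largest number of vertices of a $d$-dimensional polytope with $N$ facets is
$$\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.\tag{4}$$
This number lies between $cN^{\lfloor d/2\rfloor}$ and $CN^{\lfloor d/2\rfloor}$, and is attained by polars of cyclic polytopes.

### 4.2 A bound for all estimators

**Theorem 4.1** *Let $T$ be any estimator, based on any sample size. If some $d$-dimensional polytope has $N$ facets and $V$ vertices, then*
$$\alpha(T)\le\frac1V+\beta(T,\delta)\quad\text{for }0<\delta<\frac1{2N}.\tag{5}$$
*Consequently, for all $0<\delta<1/2$,*
$$\alpha(T)\le C\delta^{\lfloor d/2\rfloor}+\beta(T,\delta).\tag{6}$$

The proof uses nearly indistinguishable populations, in the manner of Bahadur and Savage (1956). There is one centered at each vertex of the polytope, and under each of them the depth drops just outside the polytope.

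PROOF. Let the polytope be $Q=\{x:u_j'x\le b_j,\ j\le N\}$, with unit vectors $u_j$ and vertices $v_1,\dots,v_V$. Put
$$a_j=\min_{x\in Q}u_j'x,\qquad Q_\eta=\{x:u_j'x\le b_j+\eta,\ j\le N\}.$$
Choose closed halfspaces $G_k$ with $G_k\cap Q=\{v_k\}$. The compact sets $Q_\eta$ decrease to $Q$ as $\eta\downarrow0$. We may therefore fix $\eta>0$ such that the sets $G_k\cap Q_\eta$ are pairwise disjoint.

(a) *One component for each facet.* Fix $j$, and use orthonormal coordinates $x=(y,s)\in\mathbf R^{d-1}\times\mathbf R$ with $s=u_j'x$. Let $S$ be uniform on
$$[a_j-\eta,\ a_j-\eta/2]\ \cup\ [b_j+\eta/2,\ b_j+\eta].$$
For $M>1$, let $Y$ be independent of $S$, with density proportional to $|y|^{-(d-1)}$ on $\{M\le|y|\le M^2\}$. Let $R_{j0}$ be the distribution of $(Y,S)$. For the vertex $v_k=(y_k,s_k)$, let $R_{jk}$ be the distribution of
$$(y_k+|S-s_k|\,Y,\ S)=v_k+|S-s_k|\,\bigl(Y,\ \operatorname{sign}(S-s_k)\bigr).$$
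The sign takes the values $\pm1$ with equal probability, independently of the symmetric vector $Y$. Hence $R_{jk}\in\mathcal A_{v_k}$.

The variable $\log|Y|$ is uniform on an interval of length $\log M$ and independent of $Y/|Y|$. Thus, for $\lambda>0$,
$$d_{TV}(\lambda Y,Y)\le|\log\lambda|/\log M .$$
The gradient of the density of $Y$, including its jumps on the two spheres, has total mass $O(1/(M\log M))$. Thus $d_{TV}(y_k+Y,Y)\to0$ as $M\to\infty$. Since $|S-s_k|$ stays in a compact subset of $(0,\infty)$, conditioning on $S$ gives $d_{TV}(R_{jk},R_{j0})\to0$.

(b) *The populations.* Put $P_k=N^{-1}\sum_jR_{jk}$ for $0\le k\le V$. Then $P_k\in\mathcal A_{v_k}$ for $k\ge1$. Given $\zeta>0$, take $M$ so large that $d_{TV}(P_k,P_0)\le\zeta/n$ for all $k$.

Let $k\ge1$ and $z\notin Q_\eta$, say $u_j'z>b_j+\eta$. The halfspace $\{x:u_j'x\ge u_j'z\}$ has mass zero under $R_{jk}$. It does not contain $v_k$, so it has mass at most $1/2$ under each of the other components. Therefore
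$$HD(z;P_k)\le\frac12-\frac1{2N}<\frac12-\delta ,$$
and so $P_k^T(Q_\eta^c)\le\beta(T,\delta)$.

(c) By disjointness, $P_0^T(G_k\cap Q_\eta)\le1/V$ for some $k\ge1$. For this $k$, (1) gives
$$HD(v_k;P_k^T)\le P_k^T(G_k)\le\frac1V+\zeta+\beta(T,\delta).$$
Since $\zeta$ is arbitrary, (5) follows.

For $\delta<1/(2d+2)$, take $N$ to be the largest integer less than $1/(2\delta)$ and use (4) to obtain (6). For larger $\delta$, (6) holds after enlarging $C$. □

### 4.3 An estimator attaining the bound

On the line, a random endpoint of a confidence interval is nearly median unbiased (Kuchibhotla, Balakrishnan, and Wasserman (2023), Lemma 1). In the same spirit, we use a random vertex of a confidence polytope. The difficulty is to find such a polytope with few vertices, all of them deep.

Put $D_P(\delta)=\{z:HD(z;P)\ge1/2-\delta\}$. The following result, proved in the Appendix, shows that $O(1/\delta)$ facets suffice in every fixed dimension.

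**Lemma 4.1** *There are constants $0<c_0<1$ and $C_0$, depending only on $d$, with the following property. Let $P$ be any distribution on $\mathbf R^d$, let $0<\delta<1/2$, and put $\varepsilon=c_0\delta^2$. If $D_P(\varepsilon)$ is nonempty, then there is a polytope $Q$, with at most $C_0/\delta$ facets relative to its affine hull, such that*
$$D_P(\varepsilon)\subset Q\subset D_P(\delta).$$

**Theorem 4.2** *Let $0<\delta<1/2$ and $n\ge C\delta^{-4}$. There is a randomized affine equivariant estimator $T$ such that, for every $\theta$ and every distribution $P$ that is H-symmetric about $\theta$, with or without a density,*
$$\Pr\bigl(HD(T;P)<\tfrac12-\delta\bigr)\le e^{-cn\delta^4}\qquad\text{and}\qquad HD(\theta;P^T)\ge c\,\delta^{\lfloor d/2\rfloor}.$$

PROOF. (a) *Construction.* Let $\widehat P$ be the empirical distribution, and put $\varepsilon=c_0(\delta/2)^2$. If $D_{\widehat P}(\varepsilon)$ is empty, let $T=X_1$. Otherwise, Lemma 4.1 and the upper bound theorem provide points $z_1,\dots,z_V$, with repetitions allowed, such that
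$$D_{\widehat P}(\varepsilon)\subset\operatorname{conv}\{z_1,\dots,z_V\}\subset D_{\widehat P}(\delta/2).\tag{7}$$
Here $V\le C\delta^{-\lfloor d/2\rfloor}$ does not depend on the sample. Let $T=z_J$, where $J$ is uniform on $\{1,\dots,V\}$.

By the Tarski–Seidenberg theorem, (7) is a semialgebraic relation between the sample and $(z_1,\dots,z_V)$. A semialgebraic relation admits a semialgebraic, hence Borel, selection on its domain (van den Dries (1998), Chapter 6). So the points can be chosen measurably.

To make the choice equivariant, form an affine frame from $X_1$ and from each later observation that lies outside the affine hull of its predecessors. Map the affine hull of the sample affinely so that this frame goes to the origin and the first coordinate vectors. Make the selection for the transformed sample, and map the points back. This is possible because points of positive empirical depth lie in the convex hull of the sample. The transformed sample is affine invariant, and (7) is preserved.

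(b) *Performance.* Let $\Delta=\sup_G|\widehat P(G)-P(G)|$, the supremum being over closed halfspaces. We use the Vapnik–Chervonenkis bound $E\Delta\le C/\sqrt n$ and the bounded difference inequality (see Devroye and Lugosi (2001), Chapters 2–4). Together they give
$$\Pr(\Delta>t)\le e^{-nt^2/2}\quad\text{whenever }t\ge2C/\sqrt n.\tag{8}$$
For $n$ as in the theorem, (8) applies with $t=\varepsilon$, and we may assume that its right side is at most $1/2$.

Suppose that $\Delta\le\varepsilon$. Then $\theta\in D_{\widehat P}(\varepsilon)$, and (7) gives
$$HD(T;P)\ge\tfrac12-\tfrac\delta2-\varepsilon\ge\tfrac12-\delta .$$
This proves the first assertion. Also by (7), every closed halfspace $G$ containing $\theta$ contains some $z_l$. Hence $P^T(G)\ge1/(2V)$, which proves the second. □

**Corollary 4.1** (i) *For $0<\delta<1/2$, let $a(\delta)$ be the supremum of $\liminf_n\alpha(T_n)$ over all sequences of estimators with $\beta(T_n,\delta)\to0$. Then*
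$$c\,\delta^{\lfloor d/2\rfloor}\le a(\delta)\le C\,\delta^{\lfloor d/2\rfloor}.$$

(ii) *If $\beta(T_n,\delta)\to0$ for every $\delta$, then $\alpha(T_n)\to0$. Thus the worst case Tukey median bias tends to its largest possible value, $1/2$.*

(iii) *Every version $T_n$ of the sample halfspace median satisfies*
$$\alpha(T_n)=O\bigl((n^{-1}\log n)^{\lfloor d/2\rfloor/2}\bigr).$$

PROOF. Parts (i) and (ii) follow from Theorems 4.1 and 4.2. In (iii), $T_n$ maximizes $HD(\cdot\,;\widehat P)$, so $HD(T_n;P)\ge1/2-2\Delta$. For $\delta=(8d\,n^{-1}\log n)^{1/2}$ and large $n$, (8) gives $\beta(T_n,\delta)\le n^{-d}$. Now apply (6). □

## 5 Concluding Discussion

The spatial, halfspace, and projection medians, viewed as functionals, locate the center under central, angular, and halfspace symmetry alike. At the level of sampling distributions these notions separate. Central symmetry passes from the population to every affine equivariant estimator. Angular and halfspace symmetry pass, for all densities in dimension $d\ge2$, only to estimators distributed like one observation.

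The two broader notions, on the other hand, have the same cost up to constants. Theorem 4.1 uses only A-symmetric densities, while Theorem 4.2 covers all H-symmetric distributions. Hence Corollary 4.1(i) holds unchanged when $\alpha$ and $\beta$ are defined over the larger class.

The results of Section 4 concern the worst case. The populations in Theorem 4.1 depend on $n$ and are very widely spread. At a fixed population for which $\sqrt n(T_n-\theta)$ has a nondegenerate centered normal limit, the Tukey median bias does tend to zero.

Finally, the estimator of Theorem 4.2 is randomized and requires $\delta\ge Cn^{-1/4}$. We have not determined whether the order $\delta^{\lfloor d/2\rfloor}$ remains attainable for $\delta$ between $n^{-1/2}$ and $n^{-1/4}$.

## Appendix: Selected Proofs

PROOF OF LEMMA 2.1. (a) *Polarization.* Let $\theta\in H$ and $p_1,\dots,p_n\in\mathcal A_\theta$. By convexity of $\mathcal A_\theta$, the polynomial $\langle f,(\sum_i\lambda_ip_i)^{\otimes n}\rangle$ vanishes for all positive $\lambda_i$. Its coefficient of $\lambda_1\cdots\lambda_n$ is $n!\,\langle f,p_1\otimes\cdots\otimes p_n\rangle$. Hence
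$$\langle f,\varphi_1\otimes\cdots\otimes\varphi_n\rangle=0\quad\text{for all }\varphi_i\text{ in the linear span of }\mathcal A_\theta.\tag{A.1}$$
This span contains every $\varphi\in L^1$ with equal integrals over opposite cones at $\theta$. Indeed, with $g(x)=|\varphi(x)|+|\varphi(2\theta-x)|$, both $g$ and $\varphi+g$ are nonnegative multiples of members of $\mathcal A_\theta$.

(b) *Sending $H$ to infinity.* Choose affine coordinates $x=(y,s)$ with $s_H(x)=\operatorname{sign}s$. The map $\Phi(y,s)=(y/s,1/s)$ is a diffeomorphism of $\mathbf R^d\setminus H$ onto itself. For $\varphi\in L^1$, let $\widetilde\varphi$ be the density of the image under $\Phi$ of the signed measure $s_H\varphi\,dx$. Then $\varphi\mapsto\widetilde\varphi$ is a linear isometry of $L^1$ onto itself, and it carries the balanced functions onto $L^1_0$. Define the bounded multilinear form
$$\Lambda(\widetilde\varphi_1,\dots,\widetilde\varphi_n)=\langle f,\varphi_1\otimes\cdots\otimes\varphi_n\rangle,$$
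and extend it to complex functions. We must show that $\Lambda$ vanishes on $(L^1_0)^n$.

Let $\theta=(a,0)$ and $v=(a,1)$, where $a\in\mathbf R^{d-1}$. For a Borel set $B\subset\mathbf R^{d-1}$, the map $\Phi$ carries the double cone $\{(y,s):(y-a)/s\in B\}$, up to a null set, onto the cylinder $\{(z,r):z-ar\in B\}$. This cylinder is parallel to $v$.

If $\widetilde\varphi=\partial_v\psi$ for a Schwartz function $\psi$, then $\widetilde\varphi$ integrates to zero over each such cylinder. Therefore $\varphi$ has equal integrals over opposite cones at $\theta$. By (A.1),
$$\Lambda(\partial_v\psi_1,\dots,\partial_v\psi_n)=0\quad\text{for every }v=(a,1)\text{ and all Schwartz }\psi_i.\tag{A.2}$$

(c) *Varying the center.* The functions $g$ with Fourier transform $\widehat g\in C_c^\infty(\mathbf R^d\setminus\{0\})$ are dense in $L^1_0$. This follows from the Hahn–Banach theorem: a bounded function annihilating them has Fourier transform supported at the origin, so it is a polynomial and hence constant.

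Let $g_1,\dots,g_n$ be such functions. For any nonzero $\xi_1,\dots,\xi_n$, there is $v=(a,1)$ with $v'\xi_i\ne0$ for all $i$, since each $v'\xi_i$ is a nonzero affine function of $a$. Thus the open sets $\{(\xi_1,\dots,\xi_n):v'\xi_i\neq0\text{ for all }i\}$ cover the compact set $\prod_i\operatorname{supp}\widehat g_i$.

Split each $\widehat g_i$ by a sufficiently fine smooth partition of unity. By the Lebesgue number lemma and multilinearity, we may assume that a single $v$ satisfies $v'\xi\ne0$ on every $\operatorname{supp}\widehat g_i$. Dividing $\widehat g_i$ by $v'\xi$ shows that $g_i=\partial_v\psi_i$ for a Schwartz function $\psi_i$. By (A.2), $\Lambda(g_1,\dots,g_n)=0$. □

PROOF OF LEMMA 3.1. In steps (a)–(c) we show that
$$\langle w,\varphi_1\otimes\cdots\otimes\varphi_n\rangle=0\quad\text{for all }\varphi_1,\dots,\varphi_n\in L^1_0.\tag{A.3}$$
Step (d) completes the proof by induction.

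Write $w_i(x)=w(x_i;(x_l)_{l\ne i})$. For $H\in\mathcal K$, the function $f_H(x)=\sum_is_H(x_i)w_i(x)$ is bounded and symmetric. By (2) and Lemma 2.1,
$$\langle f_H,\varphi_1\otimes\cdots\otimes\varphi_n\rangle=0\quad\text{whenever all }\varphi_i\text{ are balanced by }H.\tag{A.4}$$

(a) *A local statement.* Call $x\in(\mathbf R^d)^n$ *tied* if there is a nonempty set $I$ of indices with the following property: for each $i\in I$ and each $j\in\{1,2,3\}$, some $l\in I\setminus\{i\}$ has $u_j'x_l=u_j'x_i$.

Suppose that $x$ is not tied. Take closed balls $B_i$ about the $x_i$, so small that for each $j$ the intervals $u_j'B_i$ and $u_j'B_l$ are disjoint unless $u_j'x_i=u_j'x_l$. We claim that the equality in (A.3) holds whenever each $\varphi_i\in L^1_0$ is supported in $B_i$.

Put $c_i=\langle w_i,\varphi_1\otimes\cdots\otimes\varphi_n\rangle$. If $H\in\mathcal K$ misses all the balls, then it balances every $\varphi_i$, and (A.4) reads $\sum_is_H(x_i)c_i=0$. Subtract the equations for two such hyperplanes normal to $u_j$, lying on either side of one group of balls. This gives
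$$\sum_{i:\ u_j'x_i=t}c_i=0\quad\text{for every }j\text{ and }t.$$
If $I=\{i:c_i\ne0\}$ were nonempty, it would therefore make $x$ tied. So $c_1=0$, which is the claim.

(b) *Paths that avoid tied configurations.* Put $\pi z=(u_1'z,u_2'z)\in\mathbf R^2$. Let $\Gamma_1,\dots,\Gamma_n$ be polygonal paths in $\mathbf R^d$ with pairwise disjoint images under $\pi$, and put $\Gamma=\prod_i\Gamma_i$. We claim that, for almost every sufficiently small $\tau\in(\mathbf R^d)^n$, the set $\Gamma+\tau$ contains no tied configuration.

For small $\tau$ the projected paths remain disjoint. Suppose that $x\in\Gamma+\tau$ is tied through a set $I$ of size $m$. For $j=1,2$, the values $u_j'x_i$ partition $I$ into classes of size at least two. There are at most $m/2$ classes, so equality within classes imposes at least $m/2$ independent linear equations on $(x_i)_{i\in I}$. Since $u_1$ and $u_2$ are linearly independent, the two systems together have rank at least $m$.

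Take distinct $i,l\in I$ with $u_3'x_i=u_3'x_l$. Since $\pi x_i\ne\pi x_l$, these indices lie in different classes for $j=1$ or for $j=2$, say for $j=1$. Choose $e$ with $u_2'e=0\ne u_3'e$. Adding $e$ to every point in the $u_1$-class of $i$ preserves both systems, but violates the equation $u_3'x_i=u_3'x_l$. So this equation raises the rank to at least $m+1$.

Consequently $(x_i)_{i\in I}$ lies in one of finitely many subspaces $L$ of codimension at least $m+1$, and
$$(\tau_i)_{i\in I}\in L-\prod_{i\in I}\Gamma_i .$$
The product on the right lies in finitely many flats of dimension at most $m$, so the set on the right is null. There are finitely many choices of $I$ and $L$, and the claim follows.

(c) *Integration along the paths.* For $a,b\in(\mathbf R^d)^n$, define the mixed difference
$$w[a,b]=\sum_{S\subset\{1,\dots,n\}}(-1)^{|S|}\,w(x^S),$$
where $x^S_i=a_i$ for $i\in S$ and $x_i^S=b_i$ otherwise.

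Suppose that the $2n$ points $\pi a_i,\pi b_i$ are distinct. Join each $\pi a_i$ to $\pi b_i$ by a simple polygonal arc, the arcs being pairwise disjoint. This can be done one arc at a time, since finitely many disjoint simple arcs and points do not disconnect the plane. Lift the arcs to polygonal paths $\Gamma_i$ from $a_i$ to $b_i$, and take $\tau$ as in (b).

Let $\rho$ be a smooth mollifier on $\mathbf R^d$, and put $W=w*\rho^{\otimes n}$. Directional derivatives of $\rho$ belong to $L^1_0$. By (a) and compactness, once the support of $\rho$ is small enough, every derivative of $W$ of order one in each of $x_1,\dots,x_n$ vanishes on $\Gamma+\tau$. Integrating along the $n$ paths gives $W[a+\tau,b+\tau]=0$. As $\rho$ shrinks, $W\to w$ almost everywhere. Hence
$$w[a+\tau,b+\tau]=0\quad\text{for almost every small }\tau.$$

Now fix $b-a$, with $\pi(b_i-a_i)\ne0$ for all $i$. The preceding argument applies at every $a$ in an open set of full measure, so $w[a,b]=0$ for almost every $a$. By Fubini's theorem, $w[a,b]=0$ for almost every $(a,b)$.

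Integrate this identity against $\prod_iq(a_i)\varphi_i(b_i)$, where $q\in\mathcal D$ and $\varphi_i\in L^1_0$. Only the term $S=\emptyset$ survives, and this proves (A.3).

(d) *Induction on $n$.* For $n=1$, (A.3) is the assertion of the lemma. Let $n\ge2$ and fix $q\in\mathcal D$. For $\varphi\in L^1_0$ and $p\in\mathcal D$, (A.3) gives $\langle w,\varphi\otimes(p-q)^{\otimes(n-1)}\rangle=0$. Expanding,
$$\int\varphi\,w_p=\sum_{m=0}^{n-2}(-1)^{n-m}\binom{n-1}{m}\bigl\langle w,\ \varphi\otimes p^{\otimes m}\otimes q^{\otimes(n-1-m)}\bigr\rangle .$$
In each term, integrate out the variables carrying $q$, add $n-2-m$ dummy variables, and symmetrize in all variables but the first. The right side becomes $\int\varphi\,w^*_p$. Here $w^*$ is a bounded measurable function of $n-1$ arguments, symmetric in the last $n-2$, and not depending on $\varphi$ or $p$.

Thus $w_p-w_p^*$ is constant almost everywhere for every $p$. Since $\int s_Hp=0$ for balanced $p$, the function $w^*$ also satisfies (2). By induction $w_p^*$ is constant almost everywhere, and hence so is $w_p$. □

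PROOF OF LEMMA 4.1. Put
$$R=d^{3/2},\qquad m=\lceil2R(d+1)\rceil,\qquad c_0=\frac1{50m^2},\qquad k_0=\lceil4m/\delta\rceil\le5m/\delta .$$
The set $K=D_P(\varepsilon)$ is compact and convex. If it is a point, take $Q=K$. Otherwise let $r\ge1$ be its dimension. By the ellipsoid theorem of John (1948) and the affine invariance of depth, we may assume that $K$ lies in $\mathbf R^r\times\{0\}$, which we identify with $\mathbf R^r$, and that
$$B\subset K\subset dB,$$
where $B$ is the unit ball of $\mathbf R^r$. The support function $h(e)=\max_{y\in K}e'y$ is then $d$-Lipschitz, and $1\le h\le d$ on unit vectors.

For $f\in\mathbf R^d$, let $\bar f$ denote its first $r$ coordinates. Put $\mathcal U=\{f:|\bar f|=1\}$, and let $X\sim P$.

(a) *Light and heavy slabs.* For $f\in\mathcal U$, the disjoint halfspaces $\{f'x\ge1\}$ and $\{f'x\le-1\}$ both meet $K$. Hence
$$P(|f'X|<1)\le2\varepsilon.\tag{A.5}$$
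Likewise $P(f'X\ge h(\bar f))\ge1/2-\varepsilon>\delta-\varepsilon$. So there is a smallest $\gamma(f)\ge0$ such that
$$P\bigl(h(\bar f)\le f'X\le h(\bar f)+\gamma(f)\bigr)\ge\delta-\varepsilon.\tag{A.6}$$
By minimality, $P(h(\bar f)\le f'X<h(\bar f)+\gamma(f))\le\delta-\varepsilon$. Therefore
$$P\bigl(f'X\ge h(\bar f)+\gamma(f)\bigr)\ge\tfrac12-\delta.\tag{A.7}$$

(b) *A packing bound.* We claim that there are no $f_1,\dots,f_{k_0}\in\mathcal U$ such that, with $\gamma_i=\gamma(f_i)$,
$$\gamma_1\le\dots\le\gamma_{k_0}\le1\quad\text{and}\quad|\bar f_i-\bar f_l|>\frac{\gamma_l}{2R}\ \text{ for all }i<l .$$
Suppose that there are. Cutting the slab in (A.6) into $m$ equal parts, we find slabs
$$S_i=\{x:t_i\le f_i'x\le t_i+\gamma_i/m\},\qquad1\le t_i\le d+1,\qquad P(S_i)\ge\frac\delta{2m}.$$
For $i<l$, put $g=f_i/t_i-f_l/t_l$. On $S_i\cap S_l$, both $f_i'x/t_i$ and $f_l'x/t_l$ lie in $[1,1+\gamma_l/m]$, so $|g'x|\le\gamma_l/m$. On the other hand,
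$$|\bar g|^2=\Bigl(\frac1{t_i}-\frac1{t_l}\Bigr)^2+\frac{|\bar f_i-\bar f_l|^2}{t_it_l},\qquad\text{whence}\qquad|\bar g|\ge\frac{|\bar f_i-\bar f_l|}{d+1}>\frac{\gamma_l}m .$$
Applying (A.5) to $g/|\bar g|$ gives $P(S_i\cap S_l)\le2\varepsilon$. By Bonferroni's inequality,
$$1\ge\frac{k_0\delta}{2m}-k_0^2\,\varepsilon\ge2-25m^2c_0=\frac32,$$
a contradiction.

(c) *A covering bound.* Run through any finite subset of $\{f\in\mathcal U:\gamma(f)\le1\}$ in order of increasing $\gamma$. Retain $f$ if $|\bar f-\bar f_i|>\gamma(f)/(2R)$ for all previously retained $f_i$. By (b), fewer than $k_0$ elements are retained. Thus there are unit vectors $e_1,\dots,e_{k_0}\in\mathbf R^r$ such that
$$\min_i|\bar f-e_i|\le\frac{\gamma(f)}{2R}\tag{A.8}$$
for every $f$ in the finite subset.

For each $f$, (A.8) defines a closed subset of the compact space of $k_0$-tuples of unit vectors. By the finite intersection property, a single tuple serves all $f\in\mathcal U$ with $\gamma(f)\le1$. Adjoin to it a $1/(2R)$-net of the unit sphere of $\mathbf R^r$, whose size is bounded in terms of $d$. Then (A.8) holds for every $f\in\mathcal U$.

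(d) *The polytope.* Put
$$Q=\{y\in[-d,d]^r:\ e_i'y\le h(e_i)\text{ for all }i\}.$$
Then $K\subset Q\subset RB$, and $Q$ has at most $C_0/\delta$ facets. Let $y\in Q$ and $f\in\mathcal U$. For a minimizing $e_i$ in (A.8),
$$f'y\le h(e_i)+R\,|\bar f-e_i|\le h(\bar f)+(d+R)\,|\bar f-e_i|\le h(\bar f)+\gamma(f).$$
By (A.7), $P(f'X\ge f'y)\ge1/2-\delta$.

Finally, if $f\ne0$ and $\bar f=0$, then the halfspace $\{x:f'x\ge f'y\}$ contains $K$ and so has mass at least $1/2-\varepsilon$. Hence $HD(y;P)\ge1/2-\delta$, that is, $Q\subset D_P(\delta)$. □
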